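# Asymptotically Smallest Linearizations of the Quadratic Linear Ordering Problem in Its Natural Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual integer linear program for the quadratic linear ordering problem spends asymptotically four inequalities on each product of two ordering variables. We ask how many are needed. We consider formulations that have the binary ordering variables, one continuous variable for every product and no further variables, and that are exact for all objectives. For $n$ elements, the minimum number of inequalities in such a formulation is $\frac{36}{11}\binom n4+\Theta(n^3)$, that is, $\frac{12}{11}+o(1)$ per product. The upper bound uses the existence theorem for hypergraph designs, and all but $O(n^3)$ of its inequalities define facets. Part of the saving is specific to orderings: for unconstrained binary variables, the optimal asymptotic ratio is $\frac43$.

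## 1 Introduction

In the quadratic linear ordering problem (QLOP), one seeks an order of $[n]:=\{1,\dots,n\}$ that maximizes a quadratic function of its pairwise comparisons. More formally, let $\Pi_n$ be the set of permutations of $[n]$. For $i<j$, let $x_{ij}(\pi)$ be one if $\pi(i)<\pi(j)$ and zero otherwise. The task is to maximize

$$\sum c_{ij}\,x_{ij}(\pi)+\sum q_{ijk\ell}\,x_{ij}(\pi)\,x_{k\ell}(\pi)$$

over $\pi\in\Pi_n$. Crossing minimization in layered drawings [1], single-row facility layout [9] and cutwidth minimization [4] have all been approached through this model.

Buchheim, Wiegele and Zheng [1] formulated the QLOP as an integer linear program with a continuous variable and four inequalities for each product. DeVries [2] observed that half of these inequalities can be dropped for the products that involve only three elements. Mallach [15] derived reduced and extended formulations from this observation, in which such products are linearized with fewer inequalities or implicitly. Almost all products involve four elements, however, and they keep their four inequalities in each of these programs.

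In this paper, we ask how small such a program can be. A *linearization of order $n$* is a finite system of linear equations and inequalities in the ordering variables $x$ and all product variables $y$, and in no other variables, whose solutions with binary $x$ and real $y$ are exactly the vectors that stem from permutations. Its *size* is its number of inequalities, including bounds on $y$. Equations and the requirement that $x$ be binary are not counted. Let $\lambda(n)$ be the minimum size.

**Theorem 1.** *As $n\to\infty$, the minimum size of a linearization of order $n$ is*

$$\lambda(n)=\frac{36}{11}\binom n4+\Theta(n^3).$$

There are $3\binom n4+3\binom n3$ products, so this amounts to $\frac{12}{11}+O(1/n)$ inequalities per product. The leading term drops from $\frac12n^4$ to $\frac3{22}n^4$.

The constant has a simple origin. Certain triangle inequalities are tight at 22 of the 24 permutations of four elements [15, Appendix A]. A linearization needs asymptotically one tight inequality per product at every permutation, so inequalities that are tight $\frac{11}{12}$ of the time suggest the ratio $\frac{12}{11}$. Attaining it is the main task, since the tight inequalities must then determine $y$ with almost no redundancy for all $n!$ permutations simultaneously.

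We also show that two simpler approaches cannot reach this ratio. Treating each set of four elements separately costs at least two inequalities per four-element product (Proposition 3). Linearizing the products without regard to the ordering structure costs $\frac43$ per product asymptotically, and this value is attained (Proposition 8).

The remainder is structured as follows. Sect. 2 fixes the notation and reviews related work. Sect. 3 gives the lower bound. In Sect. 4, we group facets into blocks of twelve and show that $O(n^3)$ further inequalities force all blocks to take their correct values. Sect. 5 assembles the blocks into a linearization, and Sect. 6 concludes. In the appendix, Sect. A proves a counting lemma and Sect. B treats unconstrained binary variables.

## 2 Preparations and Review of Earlier Results

We adopt the index sets of [15]. Thus $I_2=\{(i,j):1\le i<j\le n\}$, and $I$ indexes the unordered pairs of distinct members of $I_2$. It splits into $I_3$ and $I_4$ according to the number of elements involved, with $|I_3|=3\binom n3$ and $|I_4|=3\binom n4$. For $\pi\in\Pi_n$, let $v(\pi)=(x,y)$ be given by $x=x(\pi)$ and $y_{ijk\ell}=x_{ij}x_{k\ell}$. These vectors are the vertices of the quadratic linear ordering polytope $P^n_{\mathrm{QLO}}$.

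By [1], the affine hull $\mathcal A$ of $P^n_{\mathrm{QLO}}$ is defined by

$$y_{ijik}+y_{ikjk}-y_{ijjk}=x_{ik}\qquad\text{for all } i<j<k. \tag{1}$$

These equations form a linearization together with the standard inequalities [3, 8]

$$y_{ijk\ell}\le x_{ij},\qquad y_{ijk\ell}\le x_{k\ell},\qquad x_{ij}+x_{k\ell}-y_{ijk\ell}\le 1,\qquad y_{ijk\ell}\ge 0 \tag{2}$$

for all $(i,j,k,\ell)\in I$.

It is convenient to write $x_{ji}:=1-x_{ij}$ and $s_{ab}:=2x_{ab}-1$. Then $s_{ba}=-s_{ab}$, and $s_{ab}(\pi)=1$ if and only if $a$ precedes $b$. A *quadratic function* is a function on $\Pi_n$ given by a polynomial of degree at most two in the $s_{ab}$. For each such $f$, there is a unique affine function $[f]$ on $\mathcal A$ with $[f](v(\pi))=f(\pi)$ for all $\pi$. It is obtained by expanding $f$ in $x$ and replacing squares by $x$-variables and products by $y$-variables. The map $f\mapsto[f]$ is linear, so linear identities between quadratic functions hold on all of $\mathcal A$.

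The reduction by DeVries [2] replaces the instances of (2) for $I_3$ by

$$[x_{ab}\,x_{bc}]\ge 0\qquad\text{for all distinct } a,b,c\in[n]. \tag{3}$$

To see that this suffices, let $(\bar x,\bar y)\in\mathcal A$ satisfy (3), with $\bar x$ binary. For each triple, the six left-hand sides of (3) form a probability distribution on its six orders, under which $a$ precedes $b$ with probability $\bar x_{ab}\in\{0,1\}$. The distribution is therefore concentrated on one order. Hence $\bar x=x(\pi)$ for some $\pi$, and all $I_3$-variables are correct.

The resulting linearization has size $12\binom n4+6\binom n3$. The programs QLOP-ILP-RED and EXT-QLOP-ILP-RED of [15] express it in other coordinates on $\mathcal A$.

Smaller linearizations have long been sought for general binary quadratic programs. The aggregation of inequalities goes back to Glover and Woolsey [7] and was studied systematically by Punnen and Kaur [17]. The compact linearizations of Liberti [13] and Mallach [14] multiply given linear constraints by variables. Glover [6] linearized the product of a binary variable and a bounded linear form by four inequalities, and we borrow this device in Sect. 4. Models built for one particular objective, such as Glover's own, can be much smaller than $\lambda(n)$. They do not determine the individual products and are not linearizations in our sense.

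The quantity $\lambda(n)$ is a mixed-integer relative of Jeroslow's index [10] and of the relaxation complexity of Kaibel and Weltge [11]. In both of those notions, all variables are integral.

## 3 A Lower Bound from Counting Tight Inequalities

We use the following estimate of Schwartz–Zippel type. A self-contained proof is given in Sect. A.

**Lemma 1.** *A nonnegative quadratic function on $\Pi_n$ that is not identically zero is positive on at least $n!/12$ permutations.*

**Theorem 2.** *For $n\ge3$, we have $\lambda(n)\ge\frac{12}{11}(D+1)$, where $D:=3\binom n4+2\binom n3$.*

*Proof.* Take a linearization and append the equations (1). Its other equations hold on all of $\mathcal A$, and so do those of its inequalities that are tight at every vertex. Delete these constraints. Each of the remaining $m$ inequalities has the form $[f]\ge0$ on $\mathcal A$, with $f\ge0$ and $f\not\equiv0$. By Lemma 1, it is tight at no more than $\frac{11}{12}n!$ vertices.

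Fix $\pi\in\Pi_n$. Each equation (1) can be solved for its own variable $y_{ijjk}$, so the affine space $\{(x,y)\in\mathcal A:x=x(\pi)\}$ has dimension $|I|-\binom n3=D$. Its only feasible point is $v(\pi)$. Any $D$ homogeneous linear inequalities on $\mathbb R^D$ have a nonzero solution, so at least $D+1$ inequalities are tight at $v(\pi)$.

Counting the incidences between vertices and tight inequalities gives $(D+1)\,n!\le\frac{11}{12}\,m\,n!$. □

The next observation shows that this bound is out of reach for inequalities on four elements, even if the complete description of $P^4_{\mathrm{QLO}}$ from [2] is used.

**Proposition 3.** *Suppose that each inequality of a linearization of order $n$ contains $I_4$-variables of at most one 4-subset of $[n]$. Then its size is at least $6\binom n4$.*

*Proof.* Fix a 4-subset. Write the inequalities that contain any of its three $I_4$-variables in the form "$\ge0$", and let $a_1,\dots,a_m\in\mathbb R^3\setminus\{0\}$ be their coefficient vectors on these variables. No valid equation contains an $I_4$-variable, so none of these inequalities is tight at all vertices.

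Let $d\in\mathbb R^3\setminus\{0\}$. At each vertex, some tight inequality must have $a_r^{\mathsf T}d<0$, since otherwise the three variables could move in direction $d$. Hence at least two indices $r$ satisfy $a_r^{\mathsf T}d<0$. By the same argument for $-d$, at least two satisfy $a_r^{\mathsf T}d>0$. Choosing $d$ orthogonal to $a_1$ and $a_2$ gives $m\ge6$. □

**Remark 4.** *With additional continuous variables, at least $D$ inequalities are still required.* Indeed, the projection of the continuous relaxation to $(x,y)$ has dimension at least $D+\binom n2$. Its lineality space meets $\{x=0\}$ trivially and so has dimension at most $\binom n2$. Modulo its own lineality space, the relaxation is therefore a pointed polyhedron of dimension at least $D$, and it has at least $D$ facets.

## 4 Blocks of Twelve Facets and Their Implicit Linearization

The proof of Theorem 2 indicates what to look for: groups of twelve inequalities of which exactly eleven are tight at every vertex.

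For distinct elements $a,b,c,d,e$, define

$$t_{abcd}:=\tfrac14(s_{ab}+s_{bc})(s_{bc}+s_{cd}),\qquad p_{abcde}:=\tfrac18\big((s_{ab}+s_{bc}+s_{cd}+s_{de}+s_{ea})^2-1\big).$$

The function $t_{abcd}=t_{dcba}$ is one if $b$ lies between $a$ and $c$ while $c$ lies between $b$ and $d$, and it is zero otherwise. Thus it indicates that the four elements appear in the order $a,b,c,d$ or in the reverse order. The inequalities $[t_{abcd}]\ge0$ are the triangle inequalities (22)–(33) of [15].

To interpret $p_{abcde}$, place the elements of $[n]$ at distinct points of a circle in the order given by $\pi$. The sum in its definition is $\pm3$ if the closed polygon $a,b,c,d,e$ is convex, and $\pm1$ otherwise. So $p_{abcde}$ is the indicator of convexity. Up to complementing variables, $[p_{abcde}]\ge0$ is a clique inequality of Padberg [16].

A *block* is a pair $K=(\{a,b\},\{i,j,k\})$ of disjoint subsets of $[n]$ of sizes two and three. A *labeling* of $K$ is any of the twelve tuples $(a,b,i,j,k)$ that list first the pair and then the triple, each in any order. A labeling is *cyclic* if $(i,j,k)$ is a cyclic shift of the increasing order. The *functions of $K$* are

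- the six functions $t_{iajb}$ for the cyclic labelings, and
- the six functions $p_{aijkb}$ for the labelings, each of which arises twice because $p_{aijkb}=p_{bkjia}$.

**Proposition 5.** *The twelve functions of a block sum to one. For each of them, $[f]\ge0$ defines a facet of $P^n_{\mathrm{QLO}}$.*

*Proof.* Call an element of the triple *inner* if it lies between $a$ and $b$. The sum $t_{iajb}+t_{ibja}$ is one if $j$ is inner and $i$ is not, and zero otherwise.

Suppose that the triple has both inner and non-inner elements. Then exactly one of its three cyclically consecutive pairs $(i,j)$ has this property. Moreover, no polygon $a,i,j,k,b$ is convex, because the chord $ab$ separates the triple.

Otherwise, all six $t$-functions vanish and the triple lies on one side of the chord $ab$. Then exactly one of the six polygons is convex.

Each of the twelve functions is positive on exactly $n!/12$ permutations, as $\frac2{24}=\frac{10}{120}=\frac1{12}$. It thus defines a proper face with $\frac{11}{12}n!$ vertices. By Lemma 1, no proper face has more vertices, so this face is a facet. □

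For a set $\mathcal K$ of blocks, consider the *block inequalities*

$$[f]\ge0\qquad\text{for every function } f \text{ of a block in }\mathcal K. \tag{4}$$

They say that the twelve values of each block form a probability vector. For binary $x$, we need this to be the correct unit vector. We enforce this for all blocks at once by aggregated inequalities.

For a linear form $L$ in the $s$-variables, let $M$ be the sum of the absolute values of its coefficients. Following Glover [6], let $G(s_{ab},L)$ denote the four valid inequalities

$$\big[(1\pm s_{ab})(M\pm L)\big]\ge0,$$

where the two signs are chosen independently.

Let $\mathcal T$ be the set of tuples $(a,b,c,d)$ such that $t_{abcd}$ is a function of a block in $\mathcal K$. This set is closed under reversal. Let $\mathcal L$ be the set of all labelings of blocks in $\mathcal K$. We impose

$$G\Big(s_{ab},\ \sum_{d:\,(a,b,c,d)\in\mathcal T}s_{cd}\Big)\qquad\text{for all distinct } a,b,c\in[n], \tag{5}$$

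$$G\Big(s_{jk},\ \sum_{b,i:\,(a,b,i,j,k)\in\mathcal L}(s_{ai}+s_{ib}+2s_{ba})\Big)\qquad\text{for all distinct } a,j,k\in[n]. \tag{6}$$

These are at most $48\binom n3$ inequalities, however many blocks there are.

**Theorem 6.** *Let $\mathcal K$ be any set of blocks, and let $(\bar x,\bar y)$ satisfy (1) and (3)–(6), with $\bar x$ binary. Then $\bar x=x(\pi)$ for some $\pi\in\Pi_n$, and $[f](\bar x,\bar y)=f(\pi)$ for every function $f$ of a block in $\mathcal K$.*

*Proof.* By Sect. 2, we have $\bar x=x(\pi)$ for some $\pi$, and the $I_3$-variables are correct. Define the *error* of a quadratic function $f$ by

$$\Delta f:=[f](\bar x,\bar y)-f(\pi).$$

It is linear in $f$. It vanishes on affine functions and on products of two $s$-variables that share an element. For distinct $a,b,c,d$, put

$$Y(ab,cd):=\Delta(s_{ab}s_{cd}),$$

so that $Y(ab,cd)=Y(cd,ab)=-Y(ba,cd)$ and $4\Delta t_{abcd}=Y(ab,cd)$.

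We use two facts. First, by (4) and Proposition 5, every function $f$ of a block has $0\le[f](\bar x,\bar y)\le1$. Hence

$$\Delta f\ge0\ \text{ if } f(\pi)=0,\qquad \Delta f\le0\ \text{ if } f(\pi)=1. \tag{7}$$

Second, $G(s_{ab},L)$ implies $\Delta(s_{ab}L)=0$. Indeed, one of the factors $1\pm s_{ab}$ vanishes at $\pi$, and the two inequalities with this factor read $\pm\Delta(s_{ab}L)\ge0$.

*Step 1: the $t$-functions.* By (5), for all distinct $a,b,c$,

$$\sum_{d:\,(a,b,c,d)\in\mathcal T}\Delta t_{abcd}=0.$$

Let $\mu_{abc}:=-1$ if $b$ lies between $a$ and $c$ in $\pi$, and $\mu_{abc}:=2$ otherwise. Multiply the equations by $\mu_{abc}$ and add them. Since $\mathcal T$ is closed under reversal, we obtain

$$\sum_{(a,b,c,d)\in\mathcal T}(\mu_{abc}+\mu_{dcb})\,\Delta t_{abcd}=0.$$

The coefficient is $-2$ if $t_{abcd}(\pi)=1$, and at least $1$ otherwise. By (7), every summand is nonnegative. Therefore $\Delta t_{abcd}=0$ throughout $\mathcal T$.

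It follows that

$$Y(ai,bj)=0\qquad\text{for all }(a,b,i,j,k)\in\mathcal L. \tag{8}$$

For a cyclic labeling, this is the equation $\Delta t_{iajb}=0$. For any other labeling, apply that equation to the cyclic labeling $(b,a,j,i,k)$.

*Step 2: the $p$-functions.* The quantity $4\Delta p_{aijkb}$ is the sum of $Y$ over the five pairs of disjoint sides of the polygon. The term $Y(ai,kb)$ vanishes by (8). So every labeling in $\mathcal L$ satisfies

$$4\Delta p_{aijkb}=Y(ai,jk)+Y(ij,kb)+Y(ij,ba)+Y(jk,ba). \tag{9}$$

For the other two orders of the triple in which $j$ precedes $k$, this reads

$$\begin{aligned}
4\Delta p_{ajikb}&=Y(aj,ik)+Y(ji,kb)+Y(ji,ba)+Y(ik,ba),\\
4\Delta p_{ajkib}&=Y(aj,ki)+Y(jk,ib)+Y(jk,ba)+Y(ki,ba).
\end{aligned}$$

Eight terms cancel in the sum of the three equations, which leaves

$$4\Delta(p_{aijkb}+p_{ajikb}+p_{ajkib})=\Delta\big(s_{jk}(s_{ai}+s_{ib}+2s_{ba})\big).$$

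Thus (6) gives, for all distinct $a,j,k$,

$$\sum_{b,i:\,(a,b,i,j,k)\in\mathcal L}\Delta(p_{aijkb}+p_{ajikb}+p_{ajkib})=0. \tag{10}$$

Place the elements on a circle in the order $\pi$, and let $\delta(\cdot,\cdot)$ be their Euclidean distance. Multiply (10) by $\delta(a,j)$ and sum over all $(a,j,k)$. We evaluate this sum block by block.

Fix a block and name its pair $a,b$. For an order $\sigma$ of its triple, write $p_\sigma:=p_{a\sigma b}$. The labelings $(a,b,i,j,k)$ and $(b,a,i,k,j)$ both contribute the errors of the three functions $p_\sigma$ in which $j$ precedes $k$. Their multipliers are $\delta(a,j)$ and $\delta(b,k)$, respectively. So the block contributes

$$\sum_\sigma\kappa_\sigma\,\Delta p_\sigma,\qquad\text{where }\ \kappa_\sigma:=\sum_{(j,k):\ j\text{ precedes }k\text{ in }\sigma}\big(\delta(a,j)+\delta(b,k)\big).$$

By Proposition 5 and Step 1, we also have $\sum_\sigma\Delta p_\sigma=0$.

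If $p_\sigma(\pi)=0$ for all six orders, then (7) shows that all six errors vanish, and the block contributes zero.

Otherwise, $p_\tau(\pi)=1$ for exactly one order $\tau$. Whenever $j$ precedes $k$ in $\tau$, the quadrilateral $a,j,k,b$ is convex. Its two diagonals are together strictly longer than two opposite sides, so

$$\delta(a,j)+\delta(b,k)<\delta(a,k)+\delta(b,j).$$

Hence $\kappa_\sigma>\kappa_\tau$ for all $\sigma\ne\tau$. The contribution of the block equals

$$\sum_{\sigma\ne\tau}(\kappa_\sigma-\kappa_\tau)\,\Delta p_\sigma .$$

By (7), this is nonnegative, and it is zero only if all six errors vanish.

The contributions of all blocks sum to zero. Therefore all errors $\Delta p_\sigma$ vanish. □

## 5 An Asymptotically Smallest Formulation

Theorem 6 turns the twelve inequalities of a block into eleven linear equations on its fifteen $I_4$-variables. A single block thus leaves some freedom. We remove it by letting six blocks overlap.

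Let $T=\{1,2,3\}$ and $W=\{4,5,6,7\}$. Let $H$ be the 4-uniform hypergraph on $T\cup W$ whose edges are the 4-sets with at least two elements in $T$. It has $4+3\cdot6=22$ edges, which carry 66 variables from $I_4$. We equip $H$ with the blocks

$$\begin{array}{lll}
K_1=(\{4,5\},\{1,2,3\}), & K_3=(\{1,4\},\{2,3,6\}), & K_5=(\{2,5\},\{1,3,7\}),\\[2pt]
K_2=(\{6,7\},\{1,2,3\}), & K_4=(\{1,6\},\{2,3,5\}), & K_6=(\{2,7\},\{1,3,4\}).
\end{array}$$

Their element sets are the six unions of $T$ with a 2-subset of $W$. The 4-subsets of these sets are exactly the edges of $H$.

**Lemma 2.** *In the setting of Theorem 6, suppose that $\mathcal K$ contains the images of $K_1,\dots,K_6$ under an injection $T\cup W\to[n]$. Then $(\bar x,\bar y)$ agrees with $v(\pi)$ in all $I_4$-variables that belong to images of edges of $H$.*

*Proof.* We have to show that the corresponding values $Y$ vanish. We use only (8) and the vanishing of (9). Both hold for all labelings, cyclic or not, so we may identify the elements with their images.

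Consider first a single block. Name its pair $a,b$ and fix a cyclic orientation of its triple. For each element $i$ of the triple, let $(i,j,k)$ follow this orientation, and put

$$\alpha_i:=Y(ai,jk),\qquad\beta_i:=Y(bi,jk),\qquad\gamma_i:=Y(ba,jk).$$

Up to sign, these nine values and the six values in (8) are all fifteen values $Y$ on the block.

The right-hand side of (9) equals $\alpha_i+\gamma_i-\beta_k+\gamma_k$ if $(i,j,k)$ follows the orientation, and the negative of this otherwise. Hence

$$\alpha_i+\gamma_i=\beta_k-\gamma_k\qquad\text{for all } i\ne k.$$

These six equations link the six quantities $\alpha_i+\gamma_i$ and $\beta_k-\gamma_k$ in a single cycle. So they have a common value $\eta$, and

$$\alpha_i=\eta-\gamma_i,\qquad\beta_i=\eta+\gamma_i\qquad\text{for every } i\text{ in the triple}. \tag{11}$$

Now consider $K_1$, with $a=4$, $b=5$ and the orientation $(1,2,3)$. Equation (8) for $K_3$ gives $Y(13,42)=Y(12,43)=0$, that is, $\alpha_2=\alpha_3=0$. Equation (8) for $K_5$ gives $Y(23,51)=Y(21,53)=0$, that is, $\beta_1=\beta_3=0$. By (11), we get $2\eta=\alpha_3+\beta_3=0$, and then

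$$\gamma_1=\beta_1=0,\qquad\gamma_2=-\alpha_2=0,\qquad\gamma_3=-\alpha_3=0.$$

So all values $Y$ on $K_1$ vanish. The same argument applies to $K_2$ with $a=6$ and $b=7$, using $K_4$ and $K_6$. In particular, $Y$ vanishes on $T\cup\{w\}$ for every $w\in W$.

Each of $K_3,\dots,K_6$ has the form $\big(\{a,b\},(T\setminus\{b\})\cup\{w\}\big)$ with $b\in T$ and $a,w\in W$. Its three values $\beta_i$ belong to $T\cup\{w\}$, and its value $\gamma_w$ belongs to $T\cup\{a\}$. These four values are therefore zero. By (11), we get $\eta=\beta_w-\gamma_w=0$, and then $\gamma_i=0$ and $\alpha_i=0$ for all $i$. □

Thus 72 block inequalities take over the role of the 264 standard inequalities for the 66 variables of $H$. Note that $\frac{72}{66}=\frac{12}{11}$.

**Theorem 7.** *Suppose that $\nu$ edge-disjoint copies of $H$ on $[n]$ are given, and let $\mathcal K$ consist of the six blocks of each copy. Take the constraints (1) and (3)–(6), together with (2) for the $I_4$-variables of all 4-sets that are not an edge of any copy. This system is a linearization of order $n$, and its size is at most*

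$$72\,\nu+12\Big(\binom n4-22\,\nu\Big)+54\binom n3. \tag{12}$$

*Proof.* All constraints are valid for $P^n_{\mathrm{QLO}}$. Conversely, let $(\bar x,\bar y)$ be a solution with $\bar x$ binary. By (1) and (3), we have $\bar x=x(\pi)$ for some $\pi$, and the $I_3$-variables are correct. The $I_4$-variables on the copies of $H$ are correct by Lemma 2, and the remaining ones by (2).

In (12), the first term counts (4), the second counts (2), and the third counts (3), (5) and (6). □

It remains to cover almost all 4-sets by copies of $H$. We use the following theorem of Glock, Kühn, Lo and Osthus [5].

> Let $F$ be an $r$-uniform hypergraph with at least one edge. For $0\le h<r$, let $d_h$ be the greatest common divisor, over all $h$-sets $S$ of vertices, of the number of edges of $F$ that contain $S$. If $m$ is sufficiently large and $d_h$ divides $\binom{m-h}{r-h}$ for all $0\le h<r$, then the $r$-subsets of $[m]$ can be partitioned into edge sets of copies of $F$.

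*Proof of Theorem 1.* Theorem 2 gives $\lambda(n)\ge\frac{36}{11}\binom n4+\frac{24}{11}\binom n3$.

For the upper bound, we determine the divisibility conditions for $H$.

- We have $d_0=22$.
- The vertex degrees are 16 on $T$ and 10 on $W$, so $d_1=2$.
- The pairs $\{1,2\}$ and $\{1,4\}$ lie in 10 and 7 edges, so $d_2=1$.
- The triple $\{1,4,5\}$ lies in two edges, so $d_3$ divides 2.

Let $m\equiv3\pmod{88}$. Then $(m-1)(m-3)$ is divisible by $16\cdot11$. Hence $22$ divides $\binom m4$, and both $\binom{m-1}3$ and $m-3$ are even. All conditions are thus satisfied.

For large $n$, choose such an $m$ with $n-87\le m\le n$, and partition the 4-subsets of $[m]$ into $\nu=\binom m4/22$ copies of $H$. At most $87\binom n3$ of the 4-subsets of $[n]$ remain uncovered. By (12),

$$\lambda(n)\le\frac{36}{11}\binom n4+1098\binom n3. \qquad\square$$

By Proposition 5, all but $O(n^3)$ inequalities of this linearization define facets of $P^n_{\mathrm{QLO}}$. Since it contains (1) and (3), its continuous relaxation also implies the three-dicycle inequalities [15, Theorem 1 and Remark 4].

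## 6 Conclusion

We have shown that $\frac{12}{11}$ inequalities per product are asymptotically necessary and sufficient to linearize the QLOP, provided that all products are modeled by continuous variables, no further variables are used, and the formulation is exact for every objective. The construction is explicit once a packing of $H$ is given. The result concerns size only. We make no claim that the continuous relaxation is as strong as the standard one, or that the formulation is faster to solve.

Two questions remain open. The first is whether auxiliary continuous variables can lower the ratio, which by Remark 4 cannot fall below one asymptotically. The second is how the minimum size behaves when only a prescribed subset of the $I_4$-variables is present.

## A Proof of Lemma 1

All probabilities refer to a uniformly random permutation. For two distinguished elements $i,j$ and any other element $k$, let $z_k\in\{0,1\}$ indicate that $k$ lies between $i$ and $j$. The distribution of $z$ is invariant under permuting its coordinates. For $k\ne\ell$, the pair $(z_k,z_\ell)$ takes each of the values $(1,1)$, $(1,0)$ and $(0,1)$ with probability $\frac16$, and $(0,0)$ with probability $\frac12$.

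**Lemma 3.** *Suppose that there are $m$ elements besides $i$ and $j$. Let $g$ be a polynomial of degree at most two that is nonnegative and not identically zero on $\{0,1\}^m$. Then $\Pr[g(z)>0]\ge\frac16$.*

*Proof.* We may assume that $g$ is multilinear, and we name the other elements $1,\dots,m$. We use induction on $m$. For $m\le2$, every value of $z$ has probability at least $\frac16$.

For $m\ge3$, first order all elements except $m$. Then insert $m$ uniformly at one of the following $m+2$ places:

- at the front, or directly behind the later of $i$ and $j$, which gives $z_m=0$;
- directly behind the earlier of $i$ and $j$, which gives $z_m=1$;
- directly behind some $k<m$, which gives $z_m=z_k$.

Thus $\Pr[g>0]$ is an average of the corresponding probabilities for the polynomials obtained by these substitutions. If none of them vanishes on all of $\{0,1\}^{m-1}$, the induction hypothesis applies.

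Suppose that $g$ vanishes whenever $z_m=\varepsilon$, for some $\varepsilon\in\{0,1\}$. Its restriction to $z_m=1-\varepsilon$ is then affine, nonnegative and nonzero. Such a function is positive on a whole facet $\{z_k=\varepsilon'\}$ of the cube. Hence

$$\Pr[g>0]\ge\Pr[z_m=1-\varepsilon,\ z_k=\varepsilon']\ge\tfrac16.$$

Finally, suppose that $g$ vanishes whenever $z_m=z_k$. Fix the other coordinates, and let $g_{uv}$ be the value of $g$ at $(z_k,z_m)=(u,v)$. Then

$$g_{10}+g_{01}=g_{10}+g_{01}-g_{00}-g_{11},$$

which is the negative of the coefficient of $z_kz_m$. This number does not depend on the other coordinates, and it is positive because $g\not\equiv0$. By the symmetry between $k$ and $m$, we get $\Pr[g>0]\ge\frac12\Pr[z_k\ne z_m]=\frac16$. □

**Lemma 4.** *Let $f$ be a quadratic function that vanishes whenever $i$ and $j$ are adjacent. Let $\pi'$ arise from $\pi$ by exchanging the positions of $i$ and $j$. Then there is a polynomial $g$ of degree at most two with $f(\pi)+f(\pi')=g(z(\pi))$ for all $\pi\in\Pi_n$.*

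*Proof.* For $k\notin\{i,j\}$, put $u_k:=\frac12(s_{ik}+s_{jk})$ and $d_k:=\frac12(s_{ik}-s_{jk})$. On $\Pi_n$, we have $d_k=s_{ij}z_k$. Let $\tilde s$ collect the variables $s_{k\ell}$ with $k,\ell\notin\{i,j\}$.

Express $f$ as a polynomial of degree at most two in $u$, $\tilde s$, $s_{ij}$ and $d$. The exchange fixes $u$ and $\tilde s$, and it negates $s_{ij}$ and $d$. Therefore

$$f(\pi)+f(\pi')=F_1(u,\tilde s)+F_2(s_{ij},d),$$

where $F_1$ has degree at most two and $F_2$ is a homogeneous quadratic form. By homogeneity, $F_2(s_{ij},d)=F_2(1,z)$.

If $i$ and $j$ are adjacent, merge them into one element $*$. Then $z=0$ and $u_k=s_{*k}$. By hypothesis, $F_1+F_2(1,0)$ thus vanishes on all orders of the resulting $n-1$ elements.

The description (1) of the affine hull says that a polynomial of degree at most two that vanishes on all orders is a linear combination of the polynomials $s_{ab}^2-1$ and $(s_{ab}+s_{bc}+s_{ca})^2-1$. Apply this to $F_1+F_2(1,0)$. The polynomials that do not involve $*$ vanish on $\Pi_n$. The others evaluate on $\Pi_n$ to

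$$u_k^2-1=-z_k,\qquad(u_k+s_{k\ell}-u_\ell)^2-1=-(z_k-z_\ell)^2.$$

The second identity follows by averaging $(s_{ik}+s_{k\ell}+s_{\ell i})^2=1$ and $(s_{jk}+s_{k\ell}+s_{\ell j})^2=1$. So $F_1$ also agrees on $\Pi_n$ with a polynomial of degree at most two in $z$. □

*Proof of Lemma 1.* Write $\rho(f):=\Pr[f>0]$. We use induction on $n$. For $n\le3$, we have $\rho(f)\ge1/n!\ge\frac16$.

Let $n\ge4$. For distinct $i,j$, let $f_{ij}$ be the restriction of $f$ to the permutations in which $j$ directly follows $i$. After merging $i$ and $j$, this is a nonnegative quadratic function on $n-1$ elements. Every permutation has exactly $n-1$ consecutive pairs, so $\rho(f)$ is the average of $\rho(f_{ij})$ over all ordered pairs $(i,j)$.

Suppose first that $f_{ij}\equiv f_{ji}\equiv0$ for some pair. Every binary vector occurs as $z(\pi)$, so the polynomial $g$ of Lemma 4 is nonnegative and nonzero on the cube. Lemma 3 gives $2\rho(f)\ge\Pr[g(z)>0]\ge\frac16$.

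Otherwise, it suffices to show $\rho(f_{ij})+\rho(f_{ji})\ge\frac16$ for every pair. If both functions are nonzero, this follows from the induction hypothesis.

If, say, $f_{ji}\equiv0$, write $f=F_0+s_{ij}F_1$, where $F_1$ is affine and neither $F_0$ nor $F_1$ contains $s_{ij}$. Then $f_{ij}=f_{ij}-f_{ji}=2F_1$ is affine, nonnegative and nonzero. Reversing an order negates all $s$-variables, so the values of $f_{ij}$ at an order and at its reverse sum to a positive constant. Hence $\rho(f_{ij})\ge\frac12$. □

## B Linearizations for unconstrained binary variables

Define linearizations and their size in the same way for the vertex set

$$\{(x,y):x\in\{0,1\}^N,\ y_{ij}=x_ix_j\text{ for all } i<j\}$$

of the Boolean quadric polytope [16]. Again, $y$ is continuous and there are no further variables.

**Proposition 8.** *For $N\ge2$, every such linearization has size at least $\frac43\big(\binom N2+1\big)$, and there is one of size $\frac43\binom N2+O(N)$.*

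*Proof.* A nonzero multilinear polynomial of degree at most two is nonzero on at least a quarter of the cube. To see this, choose a monomial of maximum degree. After any fixing of the variables outside it, a nonzero multilinear polynomial in at most two variables remains.

In particular, the polytope is full-dimensional. At each vertex, at least $\binom N2+1$ nontrivial inequalities must be tight. The double count from Theorem 2 now gives the lower bound.

For the upper bound, take a Steiner triple system on $N'\ge N-3$ of the indices. Such a system exists whenever $N'\equiv1$ or $3\pmod 6$ [12]. Use the standard inequalities for the $O(N)$ uncovered pairs. Orient each triple $\{i,j,k\}$ as a directed cycle with arcs $(i,j),(j,k),(k,i)$. With $g_{ij}:=(1-x_i)x_j$, impose the four valid inequalities

$$[g_{ij}]\ge0,\qquad[g_{jk}]\ge0,\qquad[g_{ki}]\ge0,\qquad[g_{ij}+g_{jk}+g_{ki}]\le1.$$

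Put $s_i:=2x_i-1$. For each $i$, add the inequalities $G(s_i,\sum_js_j)$ twice, with the sum ranging once over the out-neighbors and once over the in-neighbors of $i$. These are at most $8N$ further inequalities.

Let $(\bar x,\bar y)$ be a solution with $\bar x$ binary, and define errors as in Theorem 6. The added inequalities force the errors $\Delta g_{ij}$ to sum to zero over the arcs leaving any index, and also over the arcs entering any index. Consequently,

$$\sum_{\text{arcs }(i,j)}\big(\tfrac12+\bar x_i-\bar x_j\big)\,\Delta g_{ij}=0.$$

If $g_{ij}(\bar x)=1$, the coefficient is negative and $\Delta g_{ij}\le0$. Otherwise, the coefficient is positive and $\Delta g_{ij}\ge0$. So all errors vanish, which means $\bar y_{ij}=\bar x_i\bar x_j$ for all covered pairs. □
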